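\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\I}{\mathsf I}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rmd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\thv}{{\theta_\star}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\ff}{\mathbf f}
\newcommand{\ee}{\mathbf e}

\begin{document}

\title[Entropy and the consistency of the MLE]{Entropy and the consistency of the maximum likelihood estimator for partially observed Markov chains}
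\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J05, 62F12; Secondary 37A35, 62M05}
\keywords{consistency, entropy, hidden Markov models, maximum likelihood, observation-driven models, unique ergodicity}

\begin{abstract}
Douc, Roueff and Sim used the uniqueness of the invariant distribution to identify the maximizers of the asymptotic log-likelihood of a partially observed Markov chain. We determine when this uniqueness also makes the maximum likelihood estimator (MLE) consistent, for hidden chains on a compact space whose transitions may be singular. The answer is given by an entropy of Markov kernels, which extends topological entropy and can be positive for uniformly ergodic chains. Among the classes of hidden kernels that are stable under small perturbations, there is a largest one on which uniqueness implies consistency: the interior of the set of kernels with zero entropy. Positive entropy leads to models in which the MLE finds a signal in white noise. As applications, we prove consistency for noisy observations of the two-dimensional Navier--Stokes equations with a bounded degenerate random force, and we show that for iterated random maps the critical order of contraction in mean is the dimension of the state space.
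\end{abstract}

\maketitle

\section{Introduction}

A proof that the maximum likelihood estimator (MLE) of a partially observed Markov chain is consistent has two parts. One must show that the limit of the normalized log-likelihood is maximized only on the equivalence class $[\thv]$ of \cite{leroux}, the set of parameters that give the observations their true law. One must also show that the MLE approaches the maximizers of this limit. Douc, Roueff and Sim \cite{drs} carried out the first part for models whose hidden transitions need not have densities. They found that, once the limit is expressed through a stationary filter, the only ergodic property required is the uniqueness of the invariant distribution. For the second part they relied on earlier theorems, which ask for positive transition densities or for a contracting recursion.

This leaves a basic question. Given compactness and continuity, does uniqueness of the invariant distribution imply consistency, and if it does not, what is missing? The following example shows that something is missing, and that it is neither mixing nor smoothness.

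\begin{example}\label{ex:doubling}
Fix $\rho\in(0,1)$ and consider the hidden Markov model (HMM) on $\X=\mathbb R/\mathbb Z$ given by
\[
X_{k+1}=\begin{cases}2X_k&\text{with probability }1-\rho,\\ u&\text{with probability }\rho,\end{cases}
\qquad Y_k=a\sin(2\pi X_k)+V_k,
\]
where the $V_k$ are independent standard Gaussian variables and $\theta=(u,a)\in[1/8,1/4]\times[0,1]$. The hidden chain is uniformly ergodic and the likelihood is analytic in $\theta$. At each fixed $\theta\notin[\thv]$ the likelihood ratio tends to zero exponentially fast. Nevertheless, for $\rho=0.1$ and every true parameter with $a_\star\le0.05$, the MLE almost surely stays away from $[\thv]$. For $\rho>1/2$ it is consistent. See Proposition~\ref{prop:doubling}.
\end{example}

We attach to every Feller kernel $Q$ on a compact space a number $h(Q)\in[0,\infty]$, which we call its entropy. It is the largest gain in log-likelihood per observation, over the true density, that can be obtained by tuning the initial state to the data. Our main result, Theorem~\ref{thm:main}, concerns any class of kernels that is stable under small perturbations. It says that \emph{uniqueness of the invariant distribution implies consistency throughout the class if and only if $h$ vanishes on the class}. The positive half needs no transition density, no irreducibility, no rate of convergence and no forgetting of the filter. The negative half starts from an arbitrary kernel with $h(Q)>0$ and builds a uniformly ergodic model in which the MLE fails on independent observations.

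The classical consistency theorems for HMMs on general spaces \cite{dmr,dmov,dm}, and their Bayesian counterpart \cite{dor}, assume that the hidden kernel or one of its iterates is dominated, at least locally. Recent work covers partially observed diffusions on a torus \cite{en}. The theorem of \cite{mmnp} allows singular dynamics, under a mixing bound on the likelihood and an exponential identifiability assumption. For \emph{deterministic} signals, the erratic behavior of chaotic likelihoods has long been noticed \cite{berliner,judd}. The closest precedent for our criterion is due to McGoff and Nobel \cite{mn}, who proved that least squares and related methods separate signal from noise in deterministic families of zero entropy, and that least squares can fail when the entropy is positive. For a random signal, following a prescribed path has a cost in probability, which competes with the number of available paths. The entropy $h$ measures the outcome of this competition. It may vanish even when the underlying dynamics is unstable and infinite dimensional, as in the next example.

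\begin{example}\label{ex:ns}
Let $X_k$ be the velocity field at time $k$ of the Navier--Stokes equations on the two-dimensional torus, with viscosity $\varkappa$. The force is the bounded random Haar series of \cite{kns}. It acts on a finite set of Fourier modes that satisfies the saturation condition of that paper and does not depend on $\varkappa$. One observes
\[
Y_k=\mathcal O(X_k)+\sigma V_k,
\]
where $\mathcal O$ is a continuous map from $L^2$ to $\mathbb R^r$, for instance a list of local averages, and the $V_k$ are independent standard Gaussian vectors. The parameter $\theta=(\varkappa,\sigma)$ ranges over a compact subset of $(0,\infty)^2$. The stability of the filter for stochastic Navier--Stokes signals was studied in \cite{tvh}, but we know of no consistency theorem for the MLE from such observations. We prove one in Proposition~\ref{prop:ns}.
\end{example}

Iterated random maps and observation-driven models are further sources of singular transitions. Contraction of the maps in logarithmic mean is enough for the ergodicity of the former \cite{df}. We show in Theorem~\ref{thm:maps} that consistency follows from contraction in $L^p$ when $p$ exceeds the dimension of the state space, and that no $p$ below the dimension is sufficient. For observation-driven models the condition is checked under the law of each parameter separately. The usual invertibility conditions, such as (C-1) in \cite{drs}, involve the unknown law of the data, a difficulty discussed in \cite{bgkw}.

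Section~\ref{sec:general} reduces consistency to the exchange of a supremum and an integral. Section~\ref{sec:hmm} defines the entropy, proves the main result and treats the two examples. Section~\ref{sec:maps} deals with random maps and observation-driven models. Four technical proofs are given in Appendix~\ref{sec:app}. The hidden space is compact throughout, while the observations may be unbounded.

\section{A general approach to consistency}\label{sec:general}

\subsection{General setting and notation}
Let $(\X,d_\X)$ and $(\Theta,\Delta)$ be compact metric spaces and let $\Y$ be a Borel space with a $\sigma$-finite measure $\nu$. We consider Markov kernels on $\X\times\Y$ of the form
\[
K^\theta((x,y);\rmd x'\rmd y')=Q^\theta((x,y);\rmd x')\,g^\theta(x';y')\,\nu(\rmd y').
\]
The model is an HMM when $Q^\theta$ does not depend on $y$, and is observation-driven when $Q^\theta((x,y);\cdot)$ is a Dirac mass. We write $\PP^\theta_x$ for the law of the chain with $X_1=x$ and $Y_1\sim g^\theta(x;\cdot)$, and $p_x^\theta(y_{1:n})$ for the density of $Y_{1:n}=(Y_1,\dots,Y_n)$ under $\PP_x^\theta$. The supremum norm is $\|\cdot\|$, and $C$ denotes constants that do not depend on $n$.

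\begin{enumerate}[label=(\textsf{A}-\arabic*)]
\item\label{A1} Each $K^\theta$ has exactly one invariant probability.
\item\label{A2} For all $y\in\Y$ and $f\in C(\X)$, the functions $g^\theta(x;y)$ and $Q^\theta((x,y);f)$ are continuous in $(\theta,x)$. Moreover, $\int\sup_{\theta,x}g^\theta(x;y)\,\nu(\rmd y)<\infty$.
\end{enumerate}

Assumption \ref{A1} is (K-1) of \cite{drs}. Under \ref{A1} and \ref{A2}, $(X_k)$ is a Feller chain with a unique invariant law $\pi^\theta$. The stationary law $\tilde\PP^\theta$ of the observations is ergodic, with densities $p^\theta=\int p^\theta_x\,\pi^\theta(\rmd x)$. We set $[\theta]=\{\theta':\tilde\PP^{\theta'}=\tilde\PP^\theta\}$. By induction on $n$, $p^\theta_x(y_{1:n})$ is continuous in $(\theta,x)$. By the Markov property, the \emph{envelope} $\bar p^\theta=\sup_xp^\theta_x$ satisfies
\begin{equation}\label{eq:submult}
\bar p^\theta(y_{1:n+l})\le\bar p^\theta(y_{1:n})\,\bar p^\theta(y_{n+1:n+l}).
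\end{equation}
We also recall that if a Feller kernel $P$ on a compact metric space has a unique invariant law $\pi$, then
\begin{equation}\label{eq:cesaro}
\Big\|\frac1l\sum_{j=0}^{l-1}P^jf-\pi(f)\Big\|\longrightarrow0\quad\text{for every continuous }f.
\end{equation}
Indeed, for any points $x_l$, every weak limit point of $l^{-1}\sum_{j<l}P^j(x_l;\cdot)$ is invariant.

\begin{definition}
A \emph{log-likelihood} is any function $L_n$ of the data and the parameter such that
\[
\inf_xp_x^\theta(Y_{1:n})\le\e^{L_n(\theta)}\le\bar p^\theta(Y_{1:n}).
\]
An \emph{MLE} is a sequence $\hat\theta_n$ with $L_n(\hat\theta_n)\ge\sup_\Theta L_n-o(n)$ almost surely. The log-likelihood is \emph{admissible} at $\thv$ if
\[
\liminf_nn^{-1}\big(L_n(\thv)-\ln p^\thv(Y_{1:n})\big)\ge0,\quad\tilde\PP^\thv\text{-a.s.}
\]
We say that \emph{the MLE is consistent} if $\Delta(\hat\theta_n,[\thv])\to0$, $\tilde\PP^\thv$-a.s., for every $\thv$ and every MLE of every log-likelihood admissible at $\thv$.
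\end{definition}

The stationary log-likelihood $\ln p^\theta$ and the profile log-likelihood $\ln\bar p^\theta$ are always admissible. The one computed from a fixed initial distribution, as in \cite{drs}, is treated in Lemma~\ref{lem:adm}. Our negative results hold for every choice of log-likelihood and of MLE.

\subsection{Separation of the envelope}
A \emph{test function} is a measurable map $\varphi:\Y^m\to[-1,1]$, for some $m\ge1$. We write $S_n\varphi=\sum_{k=1}^{n-m+1}\varphi(y_{k:k+m-1})$, and use the same notation for functions on $\X^m$. Note that
\begin{equation}\label{eq:S}
S_{n+l}\varphi(y_{1:n+l})\le S_n\varphi(y_{1:n})+S_l\varphi(y_{n+1:n+l})+m.
\end{equation}
Uniqueness of the invariant law gives the following standard large deviation bound.

\begin{lemma}\label{lem:ld}
Assume \ref{A1} and \ref{A2}. If $\tilde\E^\theta\varphi<0$, there are $s,c>0$ such that
\[
\sup_x\int\e^{sS_n\varphi}\,p^\theta_x\,\rmd\nu^{\otimes n}\le C\e^{-cn}.
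\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:cesaro} to the continuous function $x\mapsto\E^\theta_x\varphi(Y_{1:m})$. This gives $l$ with $\sup_x\E_x^\theta[S_l\varphi+m]<0$. As $S_l\varphi$ is bounded, $\sup_x\E^\theta_x\e^{s(S_l\varphi+m)}<1$ for small $s>0$. This quantity is submultiplicative in $l$, by \eqref{eq:S} and the Markov property.
\end{proof}

Consistency requires a similar bound with the supremum inside the integral.

\begin{enumerate}[label=(\textsf{A}-\arabic*),start=3]
\item\label{A3} For every $\theta$ and every test function with $\tilde\E^\theta\varphi<0$, there is $t>0$ such that $\int\e^{tS_n\varphi}\,\bar p^\theta\,\rmd\nu^{\otimes n}\to0$.
\end{enumerate}

The next proof is Wald's argument with a submultiplicative bound, in the spirit of \cite{leroux,dmov}.

\begin{proposition}\label{prop:wald}
Under \ref{A1}--\ref{A3}, the MLE is consistent.
\end{proposition}
\begin{proof}
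Let $\theta\notin[\thv]$. There is a test function with $\tilde\E^\theta\varphi<0<\tilde\E^\thv\varphi$. Take $t$ from \ref{A3} and set, for $U\subset\Theta$,
\[
D_n(U)=\e^{tm}\int\e^{tS_n\varphi}\sup_{\theta'\in U}\bar p^{\theta'}\,\rmd\nu^{\otimes n}.
\]
This sequence is finite by \ref{A2}, and submultiplicative by \eqref{eq:submult} and \eqref{eq:S}. Choose $l$ with $D_l(\{\theta\})<1$. By dominated convergence, $D_l(U)<1$ for a small open ball $U$ around $\theta$. Hence $\sum_nD_n(U)<\infty$. Under $\tilde\PP^\thv$, the variable
\[
\e^{tS_n\varphi(Y_{1:n})}\sup_{\theta'\in U}\bar p^{\theta'}(Y_{1:n})\big/p^\thv(Y_{1:n})
\]
has mean at most $D_n(U)$, so it tends to zero almost surely. The ergodic theorem gives
\[
\limsup_n\frac1n\Big(\sup_UL_n-\ln p^\thv(Y_{1:n})\Big)\le-t\,\tilde\E^\thv\varphi<0,\quad\tilde\PP^\thv\text{-a.s.}
\]
For $\varepsilon>0$, cover the compact set $\{\theta:\Delta(\theta,[\thv])\ge\varepsilon\}$ by finitely many such balls. By admissibility, $\hat\theta_n$ eventually lies outside all of them.
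\end{proof}

With Lemma~\ref{lem:ld} in place of \ref{A3}, the same argument shows that the likelihood ratio decays exponentially at each fixed $\theta\notin[\thv]$ and for each fixed initial law. Thus only uniformity is at stake.

\section{Application to hidden Markov models}\label{sec:hmm}

\subsection{Definitions and assumptions}
In this section a \emph{kernel} is a Feller Markov kernel on some compact metric space. For a kernel $Q$ on $\X$, we write $\E^Q_x$ for the expectation of the chain started at $X_1=x$. Given a finite family $\ff=(f_i)_{i\in\I}$ of continuous functions from $\X$ to $[0,1]$, set
\begin{equation}\label{eq:F}
F_n(i_{1:n})=\sup_x\E^Q_x\prod_{k=1}^nf_{i_k}(X_k),\qquad
\Sigma_n(Q,\ff)=\sum_{i_{1:n}\in\I^n}F_n(i_{1:n}).
\end{equation}
Both are submultiplicative. Hence $h(Q,\ff)=\lim_nn^{-1}\ln\Sigma_n(Q,\ff)$ exists and equals the infimum over $n$.

\begin{definition}
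The \emph{entropy} $h(Q)$ is the supremum of $h(Q,\ff)$ over all partitions of unity, that is, over the families with $\sum_if_i=1$.
\end{definition}

For a partition of unity, $\Sigma_n\ge1$ is the Shtarkov sum \cite{shtarkov} of an HMM whose parameter is the initial state. In particular $h(Q)\ge0$. This entropy differs from that of \cite{dofr}, which is built from the functions $Q^nf$ and vanishes for uniformly ergodic kernels.

We use three ways of modifying a kernel $Q$.
\begin{itemize}
\item \emph{Windows.} We denote by $Q^{[m]}$ the kernel on $\X^m$ of the chain $Z_k=X_{k:k+m-1}$. It has a unique invariant law if $Q$ has.
\item \emph{Tilts.} A \emph{direction} at $Q$, of order $m\ge2$, is a function $\psi\in C(\X^m)$ such that $\int\psi(x_{1:m-1},x)\,Q(x_{m-1};\rmd x)=0$ for all $x_{1:m-1}$. If $\|\psi\|<1$, it defines the kernel
\[
Q_\psi(z;\rmd z')=(1+\psi(z'))\,Q^{[m]}(z;\rmd z').
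\]
\item \emph{Restarts.} These are the kernels $(1-\rho)Q^{[m]}+\rho\delta_u$, with $m\ge1$, $u\in\X^m$ and $\rho\in(0,1)$.
\end{itemize}

\begin{definition}
A class of kernels is \emph{open} if, for each of its members $Q$, there is $\eta\in(0,1)$ such that the class contains all tilts of $Q$ with $\|\psi\|<\eta$ and all restarts of $Q$ with $\rho<\eta$. A class is \emph{safe} if the MLE is consistent in every HMM that satisfies \ref{A1} and \ref{A2} and whose kernels $Q^\theta$ all belong to the class. Finally, $\mathcal Q_0$ is the class of kernels $Q$ for which there is $\eta\in(0,1)$ such that $h(Q_\psi)=0$ for all directions with $\|\psi\|<\eta$.
\end{definition}

\begin{remark}\label{rem:restrict}
If every point is sent within $l$ steps into a closed invariant set $\X_0$, then $\Sigma_{n+l}(Q,\ff)\le|\I|^l\Sigma_n(Q|_{\X_0},\ff)$, so that $h(Q)\le h(Q|_{\X_0})$. Applying this to the tilts, we see that $Q\in\mathcal Q_0$ whenever $Q|_{\X_0}\in\mathcal Q_0$.
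\end{remark}

\begin{remark}
If $Q^l(x;\cdot)\le\lambda$ for all $x$, with $\lambda$ a finite measure, then $\Sigma_n\le|\I|^l\lambda(\X)$ for every partition of unity. The existence of a dominated iterate passes to the tilts, so $Q\in\mathcal Q_0$. This explains why entropy does not appear in the dominated theory.
\end{remark}

\subsection{Main result}

\begin{theorem}\label{thm:main}
An open class of kernels is safe if and only if $h$ vanishes on it. The class $\mathcal Q_0$ is open and safe, and it contains every open safe class.
\end{theorem}

The two halves of the criterion are more precise statements about individual kernels.

\begin{theorem}\label{thm:suff}
Consider an HMM satisfying \ref{A1} and \ref{A2}. Suppose that, for every $\theta$ and every direction $\psi$ at $Q^\theta$,
\begin{equation}\label{eq:tame}
h\big((Q^\theta)_{t\psi}\big)=o(t)\quad\text{as }t\downarrow0.
\end{equation}
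Then the MLE is consistent.
\end{theorem}

\begin{theorem}\label{thm:nec}
Let $Q$ be a kernel and let $0<c<h(Q)$. There exist $m\ge1$, a finite set $\Y$, a positive probability vector $\beta$ on $\Y$ and a positive continuous emission density $g$ on $\X^m\times\Y$ such that the following holds for all small $\rho>0$. The HMM
\begin{equation}\label{eq:bad}
Q^\theta=(1-\rho)Q^{[m]}+\rho\delta_u,\qquad g^\theta=(1-a)\beta+ag,\qquad\theta=(u,a)\in\X^m\times[0,1],
\end{equation}
is uniformly ergodic and satisfies \ref{A1} and \ref{A2}. If $a_\star=0$, so that the observations are independent with law $\beta$, then $[\thv]=\{a=0\}$ and, almost surely,
\[
\liminf_n\frac1n\Big(\sup_\Theta L_n-L_n(\thv)\Big)\ge c,\qquad\liminf_n\hat a_n>0.
\]
\end{theorem}

If \eqref{eq:tame} fails at a kernel, Theorem~\ref{thm:nec} applies to arbitrarily small tilts of it. When such a kernel has zero entropy, we do not decide what happens at the kernel itself.

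The first proof uses a simple discretization. For a function $\Gamma(x_{1:n},y)\ge0$ that is continuous in $x_{1:n}$, let $\Gamma_\delta(x_{1:n},y)$ be the supremum of $\Gamma(x'_{1:n},y)$ over $\max_kd_\X(x_k,x_k')\le\delta$. Let $\ff$ be a partition of unity whose supports have diameter at most $\delta$, and pick a point $x(i)$ in each support. Inserting $1=\sum_{i_{1:n}}\prod_kf_{i_k}(X_k)$, we get
\[
\E^Q_x\Gamma(X_{1:n},y)\le\sum_{i_{1:n}}F_n(i_{1:n})\,\Gamma_\delta\big(x(i_1),\dots,x(i_n),y\big).
\]
Therefore, for any measure $\mu$,
\begin{equation}\label{eq:disc}
\int\sup_x\E^Q_x\Gamma(X_{1:n},y)\,\mu(\rmd y)\le\Sigma_n(Q,\ff)\,\sup_{x_{1:n}}\int\Gamma_\delta(x_{1:n},y)\,\mu(\rmd y).
\end{equation}
In the same way we put $g_\delta(x;y)=\sup\{g(x';y):d_\X(x,x')\le\delta\}$. By \ref{A2} and dominated convergence,
\begin{equation}\label{eq:gdelta}
\varepsilon_\delta:=\int\sup_x\,(g_\delta-g)(x;y)\,\nu(\rmd y)\longrightarrow0\quad\text{as }\delta\to0.
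\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
We check \ref{A3}. Fix $\theta$ and drop it from the notation. Let $\varphi$ be a test function on $\Y^m$ with $\tilde\E\varphi=-2\alpha<0$, and set
\[
\Phi(x_{1:m})=\int\varphi(y_{1:m})\prod_{k=1}^mg(x_k;y_k)\,\nu^{\otimes m}(\rmd y_{1:m}).
\]
This function is continuous and has mean $-2\alpha$ under the unique invariant law of $P=Q^{[m]}$.

\emph{Step 1: uniqueness of the invariant law provides a direction.} By \eqref{eq:cesaro}, $l^{-1}\sum_{j<l}P^j\Phi\le-\alpha$ for some $l$. The continuous function $v=l^{-1}\sum_{j<l}\sum_{i<j}P^i\Phi$ then satisfies $\Phi\le v-Pv-\alpha$. The function
\[
\psi(x_{1:m+1})=v(x_{2:m+1})-Pv(x_{1:m})
\]
is a direction at $Q$. Put $Z_k=X_{k:k+m}$. Telescoping gives, along every path,
\[
S_n\Phi(X_{1:n})\le C-\alpha n+\sum_{k=2}^n\psi(Z_k).
\]
Fix $t>0$ with $t\|\psi\|\le1/2$. Since $\e^s\le(1+s)\e^{s^2}$ for $|s|\le1/2$,
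\begin{equation}\label{eq:tilt}
\e^{tS_n\Phi(X_{1:n})}\le C\,\e^{n(-\alpha t+t^2\|\psi\|^2)}\prod_{k=2}^n\big(1+t\psi(Z_k)\big).
\end{equation}
The product is the density that turns $Z_{1:n}$ into a chain with kernel $Q_{t\psi}$. Define
\[
\Gamma(x_{1:n},y_{1:n})=\e^{t(S_n\varphi(y_{1:n})-S_n\Phi(x_{1:n}))}\prod_{k=1}^ng(x_k;y_k).
\]
Then $\e^{tS_n\varphi}p_x=\E_x^Q[\e^{tS_n\Phi}\,\Gamma]$. Reading $X_k$ as the first coordinate of $Z_k$, we deduce from \eqref{eq:tilt} that
\begin{equation}\label{eq:step1}
\e^{tS_n\varphi(y_{1:n})}\bar p(y_{1:n})\le C\,\e^{n(-\alpha t+t^2\|\psi\|^2)}\sup_z\E_z^{Q_{t\psi}}\Gamma(X_{1:n},y_{1:n}).
\end{equation}

\emph{Step 2: integration over the observations.} Fix $x_{1:n}$ and draw independent variables $Y_k$ with densities proportional to $g_\delta(x_k;\cdot)$. By \eqref{eq:gdelta}, the normalizing constants lie in $[1,1+\varepsilon_\delta]$, and the normalized densities are within $2\varepsilon_\delta$ of $g(x_k;\cdot)$ in $L^1(\nu)$. The mean of $S_n\varphi(Y_{1:n})$ is thus within $2m\varepsilon_\delta n$ of $S_n\Phi(x_{1:n})$. Changing one $Y_k$ changes $S_n\varphi$ by at most $2m$, so the bounded differences inequality \cite{mcd} bounds $\E\e^{t(S_n\varphi-\E S_n\varphi)}$ by $\e^{nt^2m^2/2}$. If $\omega$ is the modulus of continuity of $\Phi$, we obtain
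\[
\int\Gamma_\delta(x_{1:n},\cdot)\,\rmd\nu^{\otimes n}\le\exp\Big(n\big[\varepsilon_\delta+2tm\varepsilon_\delta+t\omega(\delta)+t^2m^2/2\big]\Big).
\]
Integrate \eqref{eq:step1} and apply \eqref{eq:disc} to $Q_{t\psi}$, with the maximum metric on $\X^{m+1}$. Letting $n\to\infty$ and then $\delta\to0$ gives
\[
\limsup_n\frac1n\ln\int\e^{tS_n\varphi}\bar p\,\rmd\nu^{\otimes n}\le h(Q_{t\psi})-\alpha t+t^2\big(\|\psi\|^2+m^2/2\big).
\]
By \eqref{eq:tame} this is negative for small $t$, and Proposition~\ref{prop:wald} applies.
\end{proof}

\begin{remark}
Taking $\Gamma=\prod_kg(x_k;y_k)$ in \eqref{eq:disc} shows that $\int\bar p\,\rmd\nu^{\otimes n}$ grows at exponential rate at most $h(Q)$. The same holds for emissions that depend on a window of the chain. By the Borel--Cantelli lemma, maximizing over the initial state never gains more than $h(Q)$ per observation over the true density. Inequality \eqref{eq:gain} below shows that this bound is sharp.
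\end{remark}

For the converse we need a lemma, proved in Section~\ref{app:sep}, and two classical theorems.

\begin{lemma}\label{lem:sep}
If $c<h(Q)$, there is a finite family $\ee=(e_i)$ of continuous functions from $\X$ to $[0,1]$ such that $e_ie_{i'}=0$ for $i\ne i'$ and $h(Q,\ee)>c$.
\end{lemma}

The first theorem is the subadditive variational principle \cite[Theorem~1.1]{cfh}. Let $F_n:\I^n\to[0,1]$ be submultiplicative, with $\lim n^{-1}\ln\sum F_n$ finite. Then this limit is the supremum of
\[
H(J)+\lim_nn^{-1}\E\ln F_n(J_{1:n})
\]
over stationary $\I$-valued processes $J=(J_k)_{k\in\mathbb Z}$, where $H(J)$ is the entropy rate. By ergodic decomposition, it is enough to consider ergodic $J$. The second is Sinai's factor theorem \cite{sinai}. If $J$ is ergodic and $\beta$ is a probability vector with entropy $H(J)>0$, then some measurable shift-commuting function of $J$ is an independent sequence with law $\beta$.

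\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{Step 1: extracting white noise.} Take $\ee=(e_i)_{i\in\I}$ from Lemma~\ref{lem:sep} and define $F_n$ by \eqref{eq:F}. The variational principle and Kingman's theorem give an ergodic process $J$ and a constant $\lambda\le0$ such that
\[
n^{-1}\ln F_n(J_{1:n})\to\lambda\quad\text{a.s.},\qquad H(J)+\lambda>c.
\]
In particular $H(J)>0$. Choose a finite set $\B$ and a positive probability vector $\beta$ on $\B$ with entropy $H(J)$, and let $(B_k)$ be the factor given by Sinai's theorem. Fix $\varepsilon\in(0,1)$ so small that
\begin{equation}\label{eq:eps}
H(J)+\lambda+\ln(1-\varepsilon)+\varepsilon\ln(\varepsilon/|\B|)>c.
\end{equation}
A measurable function of $J$ can be approximated by functions of finitely many coordinates. After shifting the index of $(B_k)$, we thus have $m\ge1$ and $\chi:\I^m\to\B$ with $\PP(B_k\ne\chi(J_{k:k+m-1}))\le\varepsilon$. Let $N_n$ be the number of such errors among $k\le n$. By the ergodic theorem, $\lim N_n/n\le\varepsilon$ almost surely.

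\emph{Step 2: the emission density.} For $z=x_{1:m}$ and $b\in\B$, set
\[
G_b(z)=\sum_{i_{1:m}:\,\chi(i_{1:m})=b}\ \prod_{j=1}^me_{i_j}(x_j)^{1/m}.
\]
At each $z$ at most one word $i_{1:m}$ has a nonzero product, so $G:=\sum_bG_b\le1$. Hence
\[
g(z;b)=(1-\varepsilon)G_b(z)+\frac{1-(1-\varepsilon)G(z)}{|\B|}
\]
is a continuous emission density, bounded below by $\varepsilon/|\B|$. When there is no error at time $k$, we have $g(x_{k:k+m-1};B_k)\ge(1-\varepsilon)\prod_{j=k}^{k+m-1}e_{J_j}(x_j)^{1/m}$. Each index belongs to at most $m$ windows and $e_i\le1$. Consequently, for every path,
\[
\prod_{k=1}^ng(x_{k:k+m-1};B_k)\ge(1-\varepsilon)^n(\varepsilon/|\B|)^{N_n}\prod_{k=1}^{n+m-1}e_{J_k}(x_k).
\]
Let $q_z$ be the density of the observations in the HMM $(Q^{[m]},g)$ started at $z$. The $\E^Q_x$-expectation of the left side is at most $\sup_zq_z(B_{1:n})$. Take the supremum over $x$, and use $\prod_{k\le n}\beta(B_k)=\e^{-nH(J)+o(n)}$ and \eqref{eq:eps}. We find a constant $c'>c$ with
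\begin{equation}\label{eq:gain}
\liminf_n\frac1n\ln\frac{\sup_zq_z(B_{1:n})}{\prod_{k=1}^n\beta(B_k)}\ge c'\quad\text{a.s.}
\end{equation}
This event involves only $(B_k)$, so it has probability one for any independent sequence with law $\beta$.

\emph{Step 3: the model.} We append a coin to each observation, in order to distinguish the parameters with $a>0$ from white noise. Let $\Y=\B\times\{0,1\}$, and replace $\beta$ and $g$ by $\beta\otimes(\frac12,\frac12)$ and $g\otimes(\frac12+\tau,\frac12-\tau)$. The ratio in \eqref{eq:gain} is multiplied by at least $(1-2\tau)^n$. For small $\tau>0$, \eqref{eq:gain} therefore still holds with some $c'>c$. In the model \eqref{eq:bad} the coin equals $0$ with probability $\frac12+a\tau$, so $[\thv]=\{a=0\}$.

Assumption \ref{A2} is clear, and $Q^\theta\ge\rho\delta_u$ gives uniform ergodicity and \ref{A1}. Keeping only the paths that restart at the first transition and never again, we get
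\[
\inf_zp_z^{(u,1)}(y_{1:n})\ge(\min g)\,\rho(1-\rho)^{n-2}\,q_u(y_{2:n}).
\]
Since $L_n(\thv)=\sum_k\ln\beta(Y_k)$, the first inequality of the theorem follows from \eqref{eq:gain} as soon as $c'+\ln(1-\rho)\ge c$. Finally $g^\theta/\beta\le1+a/\min\beta$, so that $L_n(u,a)-L_n(\thv)\le na/\min\beta$. Hence $\liminf\hat a_n\ge c\min\beta$.
\end{proof}

To complete the proof of the main result, we need the effect of restarts on the entropy. The following lemma is proved in Section~\ref{app:restart}.

\begin{lemma}\label{lem:restart}
Let $\hat P=(1-\rho)P+\rho R$, where $\rho\in(0,1)$, $P$ and $R$ are kernels, and $R(x;\cdot)\le\lambda$ for all $x$ and some finite measure $\lambda$.
\begin{enumerate}[label=(\roman*)]
\item We have $h(\hat P)=\big(h(P)+\ln(1-\rho)\big)^+$.
\item For each direction $\psi$ at $\hat P$ with $\|\psi\|<1/3$, there is a direction $\psi'$ at $P$ with $\|\psi'\|\le3\|\psi\|$ and
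\[
h(\hat P_\psi)\le\big(h(P_{\psi'})+\ln(1-\rho)+\ln(1+\|\psi\|)\big)^+.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:suff}, $\mathcal Q_0$ is safe. An open class on which $h$ vanishes is contained in $\mathcal Q_0$, so it is safe. If an open class contains a kernel of positive entropy, it contains the kernels \eqref{eq:bad} for small $\rho$, so it is not safe. It remains to show that $\mathcal Q_0$ is open.

Let $Q\in\mathcal Q_0$, with constant $\eta$, and let $\psi$ be a direction of order $m$ with $\|\psi\|<\eta$. Let $\psi'$ be a direction of order $l$ at $Q_\psi$, with $\|\psi'\|<(\eta-\|\psi\|)/2$. After $l$ steps, the chain with kernel $(Q_\psi)_{\psi'}$ lies in the set of $l$-tuples of consecutive overlapping windows, which is a closed invariant copy of $\X^{m+l-1}$. On this set its kernel is $Q_{\psi''}$, where $1+\psi''=(1+\psi)(1+\psi')$ and $\psi$ is evaluated at the last window. Since $\|\psi''\|<\eta$, Remark~\ref{rem:restrict} gives $h((Q_\psi)_{\psi'})=0$. Thus $Q_\psi\in\mathcal Q_0$. Taking $\psi=0$ shows that $Q^{[m]}\in\mathcal Q_0$. Lemma~\ref{lem:restart}(ii), with $P=Q^{[m]}$ and $R=\delta_u$, then shows that every restart of $Q$ belongs to $\mathcal Q_0$.
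\end{proof}

\subsection{A uniformly ergodic example}
The entropy can be computed for any continuous map interrupted by random restarts. We write $\htop$ for the topological entropy \cite{walters}.

\begin{proposition}\label{prop:formula}
Let $T:\X\to\X$ be continuous, let $R$ be as in Lemma~\ref{lem:restart}, and let $Q(x;\cdot)=(1-\rho)\delta_{Tx}+\rho R(x;\cdot)$ with $\rho\in[0,1)$. Then
\[
h(Q)=\big(\htop(T)+\ln(1-\rho)\big)^+,
\]
and $Q\in\mathcal Q_0$ whenever $\htop(T)+\ln(1-\rho)<0$.
\end{proposition}
\begin{proof}
Let $P(x;\cdot)=\delta_{Tx}$. A direction at $P$ vanishes on every window that can be reached in one step, so each tilt of $P$ is some $P^{[m]}$. Restricting to the windows of orbits, we get $h(P^{[m]})\le h(P)$ from Remark~\ref{rem:restrict}. By Lemma~\ref{lem:restart}, it is now enough to prove that $h(P)=\htop(T)$.

Let $\ff$ be a partition of unity with modulus of continuity $\omega$. If $N$ orbits of length $n$ approximate all others within $\delta$, then $\Sigma_n(P,\ff)\le N(1+|\I|\omega(\delta))^n$. This gives $h(P)\le\htop(T)$.

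Conversely, let $\mu$ be a $T$-invariant probability and let $\iota:\X\to\I$ be measurable, with $\I$ finite. Choose compact subsets of the cells $\{\iota=i\}$ of total mass at least $1-\varepsilon$, and a partition of unity $(f_i')$ with $f'_i=1$ on the $i$th of them. For $f_i=(1-\varepsilon)f_i'+\varepsilon/|\I|$ we have
\[
\int\ln f_{\iota(x)}(x)\,\mu(\rmd x)\ge\ln(1-\varepsilon)+\varepsilon\ln(\varepsilon/|\I|)=:-\varepsilon'.
\]
Draw $x$ from $\mu$ and set $J_k=\iota(T^{k-1}x)$. By Jensen's inequality, $\ln\Sigma_n$ is at least the Shannon entropy of $J_{1:n}$ plus $\E\ln F_n(J_{1:n})$, and the last term is at least $-n\varepsilon'$. Hence $h(P)\ge H(J)-\varepsilon'$. Let $\varepsilon\to0$. The supremum of $H(J)$ over $\mu$ and $\iota$ is $\htop(T)$, by the variational principle \cite[Theorem~8.6]{walters}.
\end{proof}

The failure of the MLE does not depend on the special emissions of Theorem~\ref{thm:nec}, nor on the data being independent.

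\begin{proposition}\label{prop:doubling}
In Example~\ref{ex:doubling}, the MLE is consistent if $\rho>1/2$. If $\rho=0.1$ and $a_\star\le0.05$, then $[\thv]\subset\{a\le0.08\}$, whereas $\liminf\hat a_n\ge0.11$ almost surely.
\end{proposition}
\begin{proof}
The doubling map has entropy $\ln2$, so the first claim follows from Proposition~\ref{prop:formula} and Theorem~\ref{thm:main}.

The law of $Y_1$ determines that of $a\sin(2\pi X_1)$, which has an atom at $a\sin(2\pi u)\ge a/\sqrt2$. Thus $a\le\sqrt2\,a_\star<0.08$ on $[\thv]$.

Let $\ell_n(u,a)=n^{-1}(L_n(u,a)-L_n(u,0))$, and note that $L_n(u,0)$ does not depend on $u$. A hidden path with $s_k=\sin(2\pi x_k)$ contributes $\exp\sum_k(aY_ks_k-a^2s_k^2/2)$ to the likelihood ratio. Since $\sqrt{2/\pi}+a_\star<0.85$, almost surely for large $n$ we have $\ell_n(u,a)\le0.85\,a$ for all $(u,a)$.

Let $U_k$ be the number with binary digits $\mathbf 1\{V_k<0\},\mathbf 1\{V_{k+1}<0\},\dots$ Then $U_{k+1}=2U_k$ modulo one, $U_k$ is uniform and independent of $|V_k|$, and $\sin(2\pi U_k)$ has the sign of $V_k$. Take $u=(1+U_5)/8\in[1/8,1/4]$. The path that restarts only at the first transition has probability $\rho(1-\rho)^{n-2}$ and satisfies $x_k=U_k$ for $k\ge5$. By the ergodic theorem,
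\[
\liminf_n\ell_n(u,1)\ge(2/\pi)^{3/2}-a_\star-\tfrac14+\ln0.9>0.1.
\]
Hence $\liminf\hat a_n\ge0.1/0.85>0.11$.
\end{proof}

\subsection{An infinite-dimensional example}
We now show that a gradient estimate of the type introduced by Hairer and Mattingly \cite{hm} forces the entropy to vanish. Related regularity estimates for Feynman--Kac semigroups are used in \cite{jnps} to prove large deviation principles.

\begin{proposition}\label{prop:smooth}
Suppose that, for some metric $d$ inducing the topology of $\X$ and for every $\gamma>0$, there is $C_\gamma$ such that
\begin{equation}\label{eq:grad}
\Lip(Qf)\le C_\gamma\|f\|+\gamma\Lip(f)\quad\text{for all Lipschitz }f.
\end{equation}
Then every tilt of $Q$ has zero entropy. In particular, $Q\in\mathcal Q_0$.
\end{proposition}

This covers all kernels that are continuous in total variation, since one may add $\|Q(x;\cdot)-Q(x';\cdot)\|_{\mathrm{TV}}$ to the metric.

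\begin{proof}
Fix a direction $\psi$ of order $m$ with $\|\psi\|<1$, a partition of unity $(f_i)_{i\in\I}$ on $\X^m$, and $\varepsilon\in(0,\ln2)$. Let $\gamma=1/(32|\I|)$ and equip $\X^m$ with the metric $\sum_j\gamma^{m-j}d(x_j,x'_j)$. Shifting the window multiplies the weight of each retained coordinate by $\gamma$. Together with \eqref{eq:grad}, this shows that $P=Q^{[m]}$ satisfies
\[
\Lip(Pf)\le C_\gamma\|f\|+2\gamma\Lip(f).
\]
Choose Lipschitz functions $k_i\ge(1+\psi)f_i$ with $\sum_ik_i\le\e^\varepsilon(1+\psi)\le4$. Define $G_\emptyset=1$ and $G_{i_{1:n}}=P(k_{i_1}G_{i_{2:n}})$, and set
\[
s_n=\sum_{i_{1:n}}\|G_{i_{1:n}}\|,\qquad l_n=\sum_{i_{1:n}}\Lip(G_{i_{1:n}}).
\]
Then $\Sigma_{n+1}(Q_\psi,\ff)\le|\I|s_n$. Since $\Lip(k_iG)\le4\Lip(G)+\Lip(k_i)\|G\|$, there is a constant $C'$ such that
\[
l_{n+1}\le C's_n+8\gamma|\I|\,l_n=C's_n+l_n/4.
\]
On the other hand, $P(1+\psi)=1$ gives $\sum_{i_{1:n}}G_{i_{1:n}}(z)\le\e^{\varepsilon n}$ at each point $z$. If $\mathcal N$ is a finite $\delta$-net of $\X^m$, it follows that
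\[
s_n\le|\mathcal N|\e^{\varepsilon n}+\delta l_n.
\]
With $\delta=1/(4C')$ we get $l_{n+1}\le C'|\mathcal N|\e^{\varepsilon n}+l_n/2$. Hence $l_n$ and $s_n$ are $O(\e^{\varepsilon n})$, and $h(Q_\psi,\ff)\le\varepsilon$.
\end{proof}

The estimate \eqref{eq:grad} holds when the noise can approximately compensate any small change of the initial state. The next lemma is proved in Section~\ref{app:grad}.

\begin{lemma}\label{lem:grad}
Let $\mathsf H$ and $\mathsf E$ be separable Hilbert spaces and let $\Psi:\mathsf H\times\mathsf E\to\mathsf H$ be of class $C^1$. Let $\mu$ be a probability on $\mathsf E$ with compact support $\mathsf K$, and let $\X\subset\mathsf H$ be compact with $\Psi(\X\times\mathsf K)\subset\X$. Assume that
\begin{enumerate}[label=(\roman*)]
\item the operator $D_x\Psi(x,w)$ is compact for all $(x,w)\in\X\times\mathsf K$;
\item for each $x\in\X$, the range of $D_w\Psi(x,w)$ is dense for $\mu$-almost every $w$;
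\item $\mathsf E$ has an orthonormal basis $(\mathsf e_j)$ such that translating $\mu$ by $s\mathsf e_j$ changes it by at most $C_j|s|$ in total variation.
\end{enumerate}
Then the kernel $Qf(x)=\int f(\Psi(x,w))\,\mu(\rmd w)$ satisfies \eqref{eq:grad}.
\end{lemma}

We return to Example~\ref{ex:ns}. Let $\mathsf H$ be the space of square integrable divergence-free fields with zero mean, let $\mathsf E$ be the $L^2$ space of forces on a unit time interval with values in the forced modes, and let $\Psi_\varkappa$ be the time-one map. The force on a unit interval is $\sum_jb_j\zeta_j\mathsf e_j$. Here the $b_j\neq0$ are square summable, and the $\zeta_j$ are independent with a Lipschitz density that is supported in $[-1,1]$ and positive at $0$. Its law $\mu$ thus has compact support $\mathsf K\ni0$ and satisfies (iii).

We use the following standard facts on the equation \cite{ks}. The map $\Psi_\varkappa$ is smooth with values in the Sobolev space $H^1$, which gives (i), and it is jointly continuous in $\varkappa$ and its arguments. Uniformly in $\varkappa$ on compact sets, it maps bounded sets to bounded subsets of $H^1$ and satisfies
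\begin{equation}\label{eq:energy}
|\Psi_\varkappa(x,w)|\le\e^{-c}|x|+C|w|\quad\text{for some }c>0.
\end{equation}
Let $B$ be a large invariant ball of $\mathsf H$ and let $\X_\varkappa$ be the closure of $\Psi_\varkappa(B\times\mathsf K)$. We take as state space the closure $\X$ of $\bigcup_\varkappa\X_\varkappa$, which is compact. Kuksin, Nersesyan and Shirikyan \cite{kns} prove that, for every $\varkappa>0$, property (ii) holds on $\X_\varkappa$ and the chain has a unique invariant law.

\begin{proposition}\label{prop:ns}
In Example~\ref{ex:ns}, the MLE is consistent. Moreover, the log-likelihood computed from any fixed initial distribution on $\X$ is admissible.
\end{proposition}
\begin{proof}
Assumptions \ref{A1} and \ref{A2} follow from the facts above and the boundedness of $\mathcal O$ on $\X$. By Lemma~\ref{lem:grad} and Proposition~\ref{prop:smooth}, the restriction of $Q^\theta$ to $\X_\varkappa$ belongs to $\mathcal Q_0$. So does $Q^\theta$, by Remark~\ref{rem:restrict}, and Theorem~\ref{thm:main} applies.

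For the second claim, by Lemma~\ref{lem:adm} it is enough to couple two copies of the chain so that their distance tends to zero. Both lie in $\X_\varkappa$ after one step. Let $\delta=1/(4C_{1/4})$ and $d'(x,x')=\min(1,|x-x'|/\delta)$. By \eqref{eq:grad} and Kantorovich duality, whenever $d'<1$ the next step can be coupled so as to halve the mean of $d'$. Start from a pair with $d'\le1/2$ and use this coupling until $d'=1$. The stopped distance is a supermartingale, so with probability at least $1/2$ the coupling never stops. On that event $d'\to0$ almost surely, because the means are summable. Initially, and after each failure, run the two copies independently until $d'\le1/2$. This takes a finite time, by \eqref{eq:energy} and because $0\in\mathsf K$. Almost surely one of the attempts succeeds.
\end{proof}

\section{Application to random maps and observation-driven models}\label{sec:maps}

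\subsection{Definitions and notation}
We now suppose that
\begin{equation}\label{eq:rec}
X_{k+1}=T^\theta_{Y_k,W_k}(X_k),
\end{equation}
where the $W_k$ are identically distributed and $W_k$ is independent of $(X_{1:k},Y_{1:k},W_{1:k-1})$. The maps $T^\theta_{y,w}:\X\to\X$ are continuous and depend measurably on $(y,w)$. This is an HMM driven by iterated random maps when they do not depend on $y$, and an observation-driven model when they do not depend on $w$.

Let $\Lambda_n$ be the Lipschitz constant of $T^\theta_{Y_n,W_n}\circ\dots\circ T^\theta_{Y_1,W_1}$, with $\Lambda_0=1$. Let $d$ be the upper box dimension of $\X$. For $p>0$, consider the following assumptions.

\begin{enumerate}[label=(\textsf{B}-\arabic*)]
\item\label{B1} For all $\theta$ and $q>1$, we have $g^\theta>0$ and $\sup_x\int(g^\theta_\delta/g^\theta)^q\,g^\theta(x;y)\,\nu(\rmd y)\to1$ as $\delta\to0$.
\item\label{B2} For all $\theta$ and $\varepsilon>0$, there is $C$ such that $\sup_x\E_x^\theta\Lambda_n^p\le C\e^{\varepsilon n}$ for all $n$.
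\end{enumerate}

Assumption \ref{B1} holds for a continuous signal in additive Gaussian noise. It also holds whenever $\ln g^\theta(x;y)$ is continuous in $x$ uniformly in $y$. By the Markov property, \ref{B2} holds if $\sup_x\E^\theta_x\Lambda_1^p\le1$.

\subsection{Equivalence-class consistency}

\begin{theorem}\label{thm:maps}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \ref{A1}, \ref{A2} and \ref{B1} hold, and \ref{B2} holds for some $p>d$, then the MLE is consistent.
\item For every integer $d\ge1$ and every $p\in(0,d)$, there is a uniformly ergodic HMM on the $d$-dimensional torus, with smooth maps and emissions, that satisfies these four assumptions, with $\sup_{\theta,x}\E_x^\theta\Lambda_1^p<1$, and in which the MLE is not consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We check \ref{A3} at a fixed $\theta$. Let $\tilde\E\varphi<0$ and take $s,c$ from Lemma~\ref{lem:ld}. Choose $d'>d$ and $q>2$ with $p(1-2/q)>d'$, and set $t=s/q$. Put $R_n=\prod_{k\le n}(g_\delta/g)(X_k;Y_k)$. By \ref{B1} and the Markov property, we may fix $\delta$ such that $\sup_x\E_xR_n^q\le\e^{cn/2}$. For $j\ge0$, let $\mathcal N_j$ be a $\delta\e^{-j-1}$-net of $\X$ with at most $C\e^{d'j}$ points.

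The density $p_x(y_{1:n})$ is the average over $W_{1:n-1}$ of $\prod_kg(x_k;y_k)$, where $(x_k)$ solves \eqref{eq:rec} from $x_1=x$. The quantity $M_n=\max_{k<n}\Lambda_k\ge1$ depends only on the observations and the noise, and is finite almost everywhere. If $\e^j\le M_n<\e^{j+1}$, every solution stays up to time $n$ within $\delta$ of a solution started in $\mathcal N_j$. The nets are deterministic, so we may sum over them and integrate:
\[
\int\e^{tS_n\varphi}\bar p\,\rmd\nu^{\otimes n}\le\sum_{j\ge0}\sum_{x\in\mathcal N_j}\E_x\big[\mathbf 1\{M_n\ge\e^j\}\,\e^{tS_n\varphi}R_n\big].
\]
By \ref{B2}, $\PP_x(M_n\ge\e^j)\le C\e^{-pj+\varepsilon n}$ for any $\varepsilon>0$. H\"older's inequality with weights $1-2/q$, $1/q$ and $1/q$ bounds the last display by
\[
C\,\e^{\varepsilon n-cn/(2q)}\sum_{j\ge0}\e^{(d'-p(1-2/q))j}.
\]
The series converges, and the bound tends to zero if $\varepsilon<c/(2q)$.

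(ii) Choose $\rho$ with $2^{-d}<1-\rho<2^{-p}$. On $\X=(\mathbb R/\mathbb Z)^d$, apply the map $x\mapsto2x$ with probability $1-\rho$ and the constant map $x\mapsto u$ with probability $\rho$. Then $\E\Lambda_1^p=(1-\rho)2^p<1$. Let $\beta$ be uniform on $\B=\{0,1\}^d$ and let $b(x)\in\B$ be the vector of first binary digits of $x$. Given $\varepsilon>0$, mollify the indicators of the sets $\{b=b_0\}$, $b_0\in\B$, and mix the result with a small multiple of $\beta$. This gives a smooth positive emission density with $\int\ln g(x;b(x))\,\rmd x>-\varepsilon$.

For independent $B_k$ with law $\beta$, let $U_k$ be the point with digits $B_k,B_{k+1},\dots$ Then $U_k$ is uniform, $U_{k+1}=2U_k$ and $b(U_k)=B_k$ almost surely. Starting the doubling map at $U_1$ and using the ergodic theorem, we obtain \eqref{eq:gain} with $m=1$ and $c'=d\ln2-\varepsilon$. For small $\varepsilon$ we have $c'+\ln(1-\rho)>0$. Step~3 of the proof of Theorem~\ref{thm:nec} now provides the required model.
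\end{proof}

\subsection{Example}
In the location model of \cite{hl}, $Y_k=X_k+V_k$, where the $V_k$ are independent Student variables with $r$ degrees of freedom, and $X_{k+1}=T^\theta_{Y_k}(X_k)$ with
\[
T^\theta_y(x)=\omega+bx+a\,\frac{y-x}{1+(y-x)^2/r}.
\]
Let $\theta=(\omega,a,b,r)$ range over a compact set on which $|b|<1$ and $r>0$, and let $\X$ be a compact interval that is invariant under all these maps. Under its own parameter, $(X_k)$ is a stable autoregression with bounded innovations, so \ref{A1} holds. Assumptions \ref{A2} and \ref{B1} are immediate. Suppose that
\[
\sup_{x\in\X}\E^\theta_x\Lip\big(T^\theta_{Y_1}\big)<1\quad\text{for every }\theta.
\]
The Lipschitz constants are bounded, so for each $\theta$ the inequality persists for some moment of order $p>1$. The proof of Theorem~\ref{thm:maps} treats each $\theta$ separately, and the MLE is therefore consistent. By Lemma~\ref{lem:adm}, this includes the conditional MLE computed from any starting point. The condition does not involve $\thv$.

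\appendix

\section{Postponed proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
Take a partition of unity $\ff=(f_i)_{i\in\I}$ with $h(Q,\ff)>c$. We cut its range along a randomly shifted grid. Let $N\ge1$ be an integer and let $\tau>0$. Put $w(r)=(\sin\pi r)^\tau$ for $r\in[0,1]$ and $w(r)=0$ otherwise. For $s\in[0,1]^\I$ and $j\in\{0,\dots,N\}^\I$, set
\[
e^s_j(x)=\prod_{i\in\I}w\big(Nf_i(x)+s(i)-j(i)\big).
\]
For fixed $s$, at most one of these functions is nonzero at each point. If $e_j^s(x)>0$, then
\begin{equation}\label{eq:grid}
f_i(x)\le\frac{j(i)+1}N\quad\text{for all }i,\qquad\sum_i\frac{j(i)+1}N\le1+\frac{2|\I|}N.
\end{equation}
Let $\ee^s$ be the family of the $e^s_j$ whose index satisfies the second inequality. The others vanish identically. We have $\sum_je_j^s(x)=\prod_i|\sin\pi(Nf_i(x)+s(i))|^\tau$, and the logarithm of this function has integral $-\tau|\I|\ln2$ in $s$. By Jensen's inequality, for every path,
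\[
2^{-\tau|\I|n}\le\int\sum_{j_{1:n}}\prod_{k=1}^ne^s_{j_k}(x_k)\,\rmd s.
\]
Multiply by $\prod_kf_{i_k}(x_k)$ and use the first inequality in \eqref{eq:grid} on the right side. Then take expectations, take the supremum over the initial state, and sum over $i_{1:n}$ using the second inequality. The result is
\[
2^{-\tau|\I|n}\,\Sigma_n(Q,\ff)\le\Big(1+\frac{2|\I|}N\Big)^n\sup_s\Sigma_n(Q,\ee^s).
\]
For small $\tau$ and large $N$, there is thus $c_2>c$ with $\sup_s\Sigma_n(Q,\ee^s)\ge\e^{c_2n}$ for all $n$.

Suppose that $h(Q,\ee^s)\le c$ for every $s$, and let $c<c_1<c_2$. Each $s$ has an $l$ with $\Sigma_l(Q,\ee^s)<\e^{c_1l}$, and by continuity this inequality holds in a neighborhood of $s$. Submultiplicativity and compactness give $\sup_s\Sigma_n(Q,\ee^s)\le C\e^{c_1n}$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:restart}}\label{app:restart}
We begin with (ii). Let $\psi$ have order $m$, and define
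\[
\kappa(x_{1:m-1})=\int\big(1+\psi(x_{1:m-1},x)\big)P(x_{m-1};\rmd x),\qquad1+\psi'=\frac{1+\psi}\kappa.
\]
Then $\psi'$ is a direction at $P$, and $\|\psi'\|\le2\|\psi\|/(1-\|\psi\|)\le3\|\psi\|$. The kernel $\hat P_\psi$ is the sum of two parts,
\[
(1-\rho)(1+\psi)P^{[m]}\quad\text{and}\quad\rho(1+\psi)R^{[m]},
\]
the first of which is at most $bP_{\psi'}$, with $b=(1-\rho)(1+\|\psi\|)$.

Split the expectation in \eqref{eq:F} according to the first transition $k\to k+1$ that uses the second part. The window $Z_{k+m}$ consists of the $m$ states generated from that transition on. Whatever $Z_k$ is, its sub-probability law is bounded by the fixed finite measure
\[
2^m\lambda(\rmd x_1)\hat P(x_1;\rmd x_2)\cdots\hat P(x_{m-1};\rmd x_m).
\]
Bound by one the factors $f_{i_j}(Z_j)$ with $k<j<k+m$. For a partition of unity, the later factors sum to one over their indices. Including the paths that never use the second part, we get
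\[
\Sigma_n(\hat P_\psi,\ff)\le C\sum_{k=1}^nb^{k-1}\Sigma_k(P_{\psi'},\ff),
\]
which proves (ii). The same argument with $m=1$ and no tilt gives the upper bound in (i). The lower bound follows from $\Sigma_n(\hat P,\ff)\ge\max\{1,(1-\rho)^{n-1}\Sigma_n(P,\ff)\}$.\qed

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
The idea of transferring a perturbation from the state to the noise is that of \cite{hm,kns}. Extend $f$ to $\mathsf H$ without changing $\|f\|$ or $\Lip(f)$. Since $\X\times\mathsf K$ is compact, the first-order Taylor expansion of $\Psi$ is uniform over base points in this set. Let $M=1+\sup_{\X\times\mathsf K}\|D_x\Psi\|$, and fix $\gamma>0$ and $x_0\in\X$.

For $\mu$-almost every $w_0$, there is a bounded operator $A$ from $\mathsf H$ into the span of finitely many $\mathsf e_j$ such that $\|D_x\Psi-D_w\Psi\,A\|<\gamma$ at $(x_0,w_0)$. To see this, approximate $D_x\Psi$ by an operator of finite rank using (i), and approximate a basis of its range using (ii). The inequality persists near $(x_0,w_0)$. Cover a compact set of such points $w_0$, of measure at least $1-\gamma$, by finitely many neighborhoods. We obtain a neighborhood $U$ of $x_0$, operators $A_1,\dots,A_N$ and Lipschitz functions $\chi_i\ge0$ on $\mathsf E$ such that
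\[
\sum_i\chi_i\le1,\qquad\int\sum_i\chi_i\,\rmd\mu\ge1-\gamma,\qquad\|D_x\Psi-D_w\Psi\,A_i\|<\gamma\ \text{ on }U\times\{\chi_i>0\}.
\]
For $x\in U\cap\X$, $w\in\mathsf K$ and uniformly small $v\in\mathsf H$, we then have $|\Psi(x+v,w)-\Psi(x,w)|\le M|v|$ and
\[
|\Psi(x+v,w)-\Psi(x,w+A_iv)|\le2\gamma|v|\quad\text{if }\chi_i(w)>0.
\]
By a change of variables, (iii) and the Lipschitz property of $\chi_i$,
\[
\Big|\int\chi_i(w)\big[f(\Psi(x,w+A_iv))-f(\Psi(x,w))\big]\mu(\rmd w)\Big|\le C\|f\|\,|v|.
\]
Splitting $\mu$ by means of the $\chi_i$ and of $1-\sum_i\chi_i$, we conclude that
\[
|Qf(x+v)-Qf(x)|\le\big(C\|f\|+(2+M)\gamma\Lip(f)\big)|v|,
\]
with $C$ independent of $f$. By compactness, this holds for all $x\in\X$ and $|v|\le r_0$, for some $r_0>0$. For $|v|>r_0$ the left side is at most $2\|f\||v|/r_0$. Since $M$ does not depend on $\gamma$, \eqref{eq:grad} follows.\qed

\subsection{Fixed initial distributions}

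\begin{lemma}\label{lem:adm}
Assume \ref{A1} and \ref{A2}, and let $\xi$ be a probability on $\X$. Suppose that $g=g^\thv$ is positive and that $\tilde\E^\thv\sup_{x,x'}\ln\big(g(x;Y_1)/g(x';Y_1)\big)<\infty$. Then $L_n(\theta)=\ln\int p_x^\theta(Y_{1:n})\,\xi(\rmd x)$ is admissible at $\thv$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The model is an HMM, and the $Q^\thv$-chains $X$ and $X'$ started from $\pi^\thv$ and $\xi$ can be coupled so that $d_\X(X_k,X'_k)\to0$ almost surely.
\item The model has the form \eqref{eq:rec}, and $\Lambda_n\to0$ almost surely under the stationary law of parameter $\thv$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), given $(X,X')$, draw the $Y_k$ independently from $g(X_k;\cdot)$. In case (b), take the stationary chain, draw $X_1'$ independently from $\xi$, and let $X'$ solve \eqref{eq:rec} with the same $(Y_k,W_k)$. In both cases $d_\X(X_k,X'_k)\to0$ and
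\[
\frac{\e^{L_n(\thv)}}{p^\thv(Y_{1:n})}=\E[R_n\mid Y_{1:n}],\qquad\text{where}\quad R_n=\prod_{k=1}^n\frac{g(X'_k;Y_k)}{g(X_k;Y_k)}.
\]
Let $\omega_\delta(y)$ be the modulus of continuity of $\ln g(\cdot\,;y)$. By the ergodic theorem, $\limsup n^{-1}|\ln R_n|\le\E\omega_\delta(Y_1)$, which tends to zero with $\delta$ by dominated convergence. For $\varepsilon>0$, the variable $\zeta=\min(1,\inf_n\e^{\varepsilon n}R_n)$ is therefore almost surely positive. Now $\E[R_n\mid Y_{1:n}]\ge\e^{-\varepsilon n}\E[\zeta\mid Y_{1:n}]$, and the last conditional expectation converges almost surely to a positive limit. Since $\varepsilon$ is arbitrary, $L_n$ is admissible.
\end{proof}

\end{document}
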